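# The Price of Overtuning the Least Absolute Deviation LASSO

Claude

*Autonomous unpublished manuscript*

**Abstract.** The least absolute deviation LASSO recovers sparse signals at unknown noise levels, and for large tuning parameters it turns into basis pursuit. We ask whether any measurement matrix keeps it robust to $\ell_1$-noise in this limit. Among surjective $M\times N$ matrices with the null space property of order $S$, where $CS\ln(\mathrm eN/S)\le M\le N/2$, the least possible noise amplification is $(2\pm\varepsilon)^{\ln N/\ln(N/S)}$ up to constant factors. It is therefore bounded exactly when $S\le N^{1-c}$. For proportional sparsity it is a power of $N$, and a quantile equation for stable laws gives the best exponent over all undersampling ratios. Finally, linearly dependent measurements break this bound. They reduce the amplification to $N^{o(1)}$ with a number of rows of optimal order.

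## 1 Introduction

Petersen and Jung [1] study the decoder rLASSO, which minimizes $\|z\|_1+\lambda\|y-Az\|$. It is robust at every noise level once $\lambda$ exceeds a threshold that depends only on the matrix and the sparsity. No efficient way to compute this threshold is known, so it is tempting to choose $\lambda$ very large. They show that this is harmless if $A$ has a good quotient property.

For Euclidean noise, Gaussian matrices have that property [2]. The result has been extended to many other ensembles and to clipped Euclidean norms [3, Chapter 11], [4], [5]. The second main example in [1] is the $\ell_1$ data term with expander matrices, where a tuning parameter between 2 and 3 gives dimension-free error constants. No quotient property is established there. This raises a question that we have not found in the literature: *can the matrix be chosen so that overtuning is harmless for $\ell_1$-noise, and if not, what is the smallest possible loss?*

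### Our Contribution

We prove a lower bound on the loss for all surjective matrices and match it by adding a few heavy entries to a signed expander. For proportional sparsity we identify the optimal exponent. We then show that dependent rows, which are useless without noise, reduce the loss from polynomial to subpolynomial.

The lower bounds have a classical ancestor: reflexive subspaces of $L_1$ have nontrivial type [6], [7]. That theory implies some polynomial loss for proportional sparsity, and we borrow the submultiplicativity argument of [7]. The sharp rates and the matching matrices appear to be new. A bound of similar shape is proved in [8] for a different quantity, the Euclidean distortion of kernels of random sparse matrices.

The result on dependent rows is inspired by locally testable codes, which require redundant checks [9]. We adapt the tensor product tests of [10], [11] to the $\ell_1$-norm, apply them to the subspaces of [12], and follow them by an amplification step, as is done for codes in [13].

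## 2 Preliminaries

Let $\|v\|_{(S)}$ be the sum of the $S$ largest absolute entries of $v$, and let $\sigma_S(v)=\|v\|_1-\|v\|_{(S)}$. For a matrix, $\|A\|$ is the $\ell_1\to\ell_1$ operator norm, that is, the largest $\ell_1$-norm of a column. The standard unit vectors are $e_i$, and $\xi_1,\xi_2,\dots$ are independent uniform signs. We write $x^\lambda$ for any minimizer of
$$\|z\|_1+\lambda\|y-Az\|_1 .$$

**Definition 2.1.** Let $A\in\mathbb R^{M\times N}$ and $1\le S\le N$.

1. A subspace is *$(S,\gamma)$-spread* if all its vectors satisfy $\|v\|_{(S)}\le\gamma\|v\|_1$.
2. $A$ has the *null space property* (NSP) of order $S$ if $\|v\|_{(S)}<\frac12\|v\|_1$ for all nonzero $v\in\ker A$.
3. $A$ has the *robust null space property* (RNSP) of order $S$ with constants $\rho\in[0,1)$ and $\tau$ if $\|v\|_{(S)}\le\rho\,\sigma_S(v)+\tau\|Av\|_1$ for all $v$.

For $\gamma<1/2$, the inequality
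$$\|v\|_{(S)}\le\gamma\|v\|_1+\|Av\|_1\quad\text{for all }v \tag{1}$$
is the RNSP with $\rho=\gamma/(1-\gamma)$ and $\tau=1+\rho$.

**Definition 2.2.** For $A\neq0$ set
$$d(A)=\max_{y\in\operatorname{Ran}A,\ \|y\|_1=1}\ \min_{Az=y}\|z\|_1,\qquad \kappa(A)=\|A\|\,d(A).$$
We call $\kappa(A)$ the *noise amplification* of $A$.

The number $\kappa(A)$ is at least 1 and does not change when $A$ is rescaled. If $A$ is surjective, $d(A)$ is the best constant of the $\ell_1$-quotient property relative to $\|\cdot\|_1$. By duality it then equals $\lambda_\infty=\sup_{w\ne0}\|w\|_\infty/\|A^Tw\|_\infty$, the value beyond which rLASSO coincides with basis pursuit [1, Proposition 3.4].

## 3 Theoretic Results for Large Tuning Parameters

### 3.1 Overtuning and Noise Amplification

The following variant of [1, Proposition 3.6] shows that $d(A)$ measures the cost of overtuning, whether or not $A$ is surjective.

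**Proposition 3.1.** Let $A$ have the RNSP of order $S$ with constants $\rho$ and $\tau$.

1. For all $\lambda\ge2\tau/(1+\rho)$ and all $x,y$,
$$\|x^\lambda-x\|_1\le2\frac{1+\rho}{1-\rho}\sigma_S(x)+\frac{4(\tau+d(A))}{1-\rho}\|y-Ax\|_1 .$$
2. There is a noise vector of $\ell_1$-norm one for which the signal $x=0$ is recovered with error $d(A)$ for every $\lambda>d(A)$. If $A$ is surjective, it can be chosen with a single nonzero entry.

Subsection 4.1 contains the proof.

### 3.2 Surjective Matrices

**Theorem 3.2 (Lower Bound).** Let $A\in\mathbb R^{M\times N}$ be surjective with $(S,\gamma)$-spread kernel. For $\eta\in(0,1)$ put $m=\lceil\eta^{-4}N/S\rceil$. Then
$$1+\kappa(A)\ge\Big(1-\frac MN\Big)(\gamma+3\eta)^{-\lfloor\ln N/\ln m\rfloor}.$$

Our main result says that this bound is sharp, already for a number of measurements of optimal order.

**Theorem 3.3 (Optimal Noise Amplification).** For $\gamma\in(0,1/2]$ and $\varepsilon\in(0,1)$ there are $C>0$ and $\gamma'<\gamma$ with the following property. Let
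$$CS\ln(\mathrm eN/S)\le M\le N/2,\qquad L=\frac{\ln N}{\ln(N/S)} .$$

1. Every surjective $A\in\mathbb R^{M\times N}$ with $(S,\gamma)$-spread kernel has $\kappa(A)\ge C^{-1}\gamma^{-(1-\varepsilon)L}$.
2. Some surjective $A\in\mathbb R^{M\times N}$ with $\|A\|\le3/2$ satisfies (1) with $\gamma'$ in place of $\gamma$ and has $\kappa(A)\le C\gamma^{-(1+\varepsilon)L}$.

The choice $\gamma=1/2$ gives the statement in the abstract. If $S\le N^{1-c}$, then $L\le1/c$. The matrices of part 2 then have dimension-free error constants for all $\lambda\ge2$ simultaneously, and also for basis pursuit. If $S=N^{1-o(1)}$, no surjective matrix with $M\le N/2$ and bounded $\|A\|$ achieves this.

There is also a geometric reading. The NSP says that the columns of $A$ and their negatives are the vertices of an $S$-neighborly centrally symmetric polytope [14]. Its Banach–Mazur distance to the cross-polytope is the minimum of $\kappa(GA)$ over invertible $G$. So, in the stated range, the least such distance is also $(2\pm\varepsilon)^L$ up to constant factors.

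The obstruction applies to every decoder that fits the data exactly.

**Corollary 3.4.** For $C\ge1$ and $\delta\in(0,1)$ there is $c>0$ with the following property. Let $M\le N/2$, $S\ge\delta N$ and $\|A\|\le1$. If a map $Q:\mathbb R^M\to\mathbb R^N$ satisfies $AQ(y)=y$ and
$$\|Q(y)-x\|_1\le C\sigma_S(x)+C'\|y-Ax\|_1\quad\text{for all }x,y,$$
then $C'\ge cN^c$.

Subsection 4.2 contains the proofs of these three statements.

### 3.3 The Exponent for Proportional Sparsity

For $p\in(1,2]$ let $X$ be a symmetric $p$-stable variable with $\mathbb E|X|=1$. For $\delta\in(0,1)$ set
$$\Phi_p(\delta)=\mathbb E\big[|X|\mathbf 1_{|X|>t}\big],\qquad\text{where }\mathbb P(|X|>t)=\delta .$$

**Theorem 3.5 (Exact Exponent).** Let $p\in(1,2)$ and $\delta\in(0,1)$.

1. If $\Phi_p(\delta)>1/2$, there is $c>0$ such that every surjective $A\in\mathbb R^{M\times N}$ with the NSP of order $S\ge\delta N$ has $1+\kappa(A)\ge c\,(1-M/N)N^{1-1/p}$.
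2. If $\Phi_p(\delta)<1/2$, there are $\mu<1$ and $C$ such that, for all large $N$, some surjective matrix with $N$ columns and at most $\mu N$ rows has the NSP of order $\lceil\delta N\rceil$ and $\kappa(A)\le CN^{1-1/p}$.

Moreover, if $\Phi_2(\delta)<1/2$, then $\Phi_p(\delta)-1/2$ has a unique zero $p(\delta)\in(1,2)$, where it changes sign from positive to negative.

Subsection 4.3 contains the proof. The condition $\Phi_2(\delta)<1/2$ means $\delta<0.239\ldots$, the Gaussian decoding threshold of [15]. In this range the infimum of the attainable exponents is $1-1/p(\delta)$. The lower bound holds for every undersampling ratio $M/N$ bounded away from one, while our construction needs a ratio close to one.

### 3.4 Linearly Dependent Measurements

**Theorem 3.6 (Redundancy Helps).** There is an absolute constant $C$ with the following property. Let $\delta\in(0,1)$ and $C\delta\ln(\mathrm e/\delta)\le\mu\le1/2$. For all large $N$ there is a matrix $A$ with $N$ columns and at most $\mu N$ rows whose kernel is $(\lfloor\delta N\rfloor,1/3)$-spread and which satisfies
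$$\kappa(A)\le\exp\big(C\sqrt{\ln N\,\ln\ln N}\big).$$

Subsection 4.4 contains the proof. Scale this matrix to $\|A\|=1$ and put $S=\lfloor\delta N\rfloor$. Every $v$ lies within $\ell_1$-distance $\kappa(A)\|Av\|_1$ of the kernel, which gives the RNSP with $\rho=1/2$ and $\tau=2\kappa(A)$. Hence, for all $\lambda\ge3\kappa(A)$,
$$\|x^\lambda-x\|_1\le6\sigma_S(x)+N^{o(1)}\|y-Ax\|_1 .$$
Discarding the dependent rows keeps the kernel, but by Theorem 3.2 it raises $\kappa$ to a power of $N$. We do not know whether the bound in Theorem 3.6 can be lowered to a constant.

## 4 Proofs of Section 3 Theoretic Results for Large Tuning Parameters

### 4.1 Proofs of Subsection 3.1 Overtuning and Noise Amplification

*Proof of Proposition 3.1.* By [3, Theorem 4.20], the RNSP gives for all $x,z$
$$\|z-x\|_1\le\frac{1+\rho}{1-\rho}\big(\|z\|_1-\|x\|_1+2\sigma_S(x)\big)+\frac{2\tau}{1-\rho}\|A(z-x)\|_1. \tag{2}$$
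Let $z=x^\lambda$, $r=\|y-Az\|_1$ and $r_0=\|y-Ax\|_1$, so that $\|A(z-x)\|_1\le r+r_0$.

If $r\le r_0$, choose $u$ with $Au=A(z-x)$ and $\|u\|_1\le2d(A)r_0$. The vector $x+u$ has the same residual as $z$, so $\|z\|_1-\|x\|_1\le2d(A)r_0$. If $r>r_0$, then $\|z\|_1-\|x\|_1\le-\lambda(r-r_0)$. Writing $r+r_0=(r-r_0)+2r_0$, we see that the total coefficient of $r-r_0$ in (2) is nonpositive. Part 1 follows in both cases.

For part 2 let $y$ attain the maximum in Definition 2.2. Every residual $y-Az$ lies in the range of $A$, so it can be removed at a cost of at most $d(A)\|y-Az\|_1$ in the $\ell_1$-norm of $z$. For $\lambda>d(A)$ every minimizer therefore solves $Az=y$ and has norm $d(A)$. If $A$ is surjective, convexity lets us take $y=e_j$ for some $j$. ∎

### 4.2 Proofs of Subsection 3.2 Surjective Matrices

We first show that random sums in a spread subspace must cancel.

**Lemma 4.1.** Let $K\subseteq\mathbb R^N$ be $(S,\gamma)$-spread, and let $\eta,m$ be as in Theorem 3.2. For $k\ge0$ and $v_1,\dots,v_{m^k}\in K$,
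$$\mathbb E\Big\|\sum_i\xi_iv_i\Big\|_1^2\le(\gamma+3\eta)^{2k}\,m^k\sum_i\|v_i\|_1^2 .$$

*Proof.* The case $k=0$ is trivial. Let $k=1$ and $V=(m\sum_i\|v_i\|_1^2)^{1/2}$, so that $\sum_i\|v_i\|_1\le V$. Put
$$h(j)=\sum_i|v_i(j)|,\qquad T_i=\{j:|v_i(j)|>\eta^2h(j)\}.$$
Each $j$ belongs to at most $\eta^{-2}$ of these sets. Hence at most $N/(\eta^2S)\le\eta^2m$ of them have more than $S$ elements. We use the Cauchy–Schwarz inequality for those and the spread property for the others, and get
$$\sum_i\big\|v_i|_{T_i}\big\|_1\le(\eta+\gamma)V .$$
The remaining entries satisfy, in each coordinate $j$,
$$\mathbb E\Big|\sum_{i:\,j\notin T_i}\xi_iv_i(j)\Big|\le\Big(\sum_{i:\,j\notin T_i}v_i(j)^2\Big)^{1/2}\le\eta h(j).$$
Thus $\mathbb E\|\sum_i\xi_iv_i\|_1\le(\gamma+2\eta)V$. Changing $\xi_i$ changes this norm by at most $2\|v_i\|_1$. By the Efron–Stein inequality its variance is at most $V^2/m\le\eta^2V^2$. This proves the case $k=1$.

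For larger $k$, split the vectors into $m$ equal groups. The signed group sums lie in $K$ and are independent and symmetric, so multiplying them by new independent signs preserves their joint law. Apply the case $k=1$ to the new signs and the induction hypothesis to each group. ∎

*Proof of Theorem 3.2.* Let the $j$th column of $B$ be an $\ell_1$-minimal preimage of $e_j$. Then $AB=I$ and $\|B\|\le d(A)$. So $P=I-BA$ is a projection onto $\ker A$ with trace $N-M$ and $\|P\|\le1+\kappa(A)$.

For $n\le N$ let $T$ index the $n$ largest diagonal entries of $P$. Then
$$\Big(1-\frac MN\Big)n\le\sum_{i\in T}P_{ii}=\mathbb E\Big\langle\sum_{i\in T}\xi_ie_i,\sum_{i\in T}\xi_iPe_i\Big\rangle\le\mathbb E\Big\|\sum_{i\in T}\xi_iPe_i\Big\|_1. \tag{3}$$
Take $n=m^k$ with $k=\lfloor\ln N/\ln m\rfloor$. By Lemma 4.1 the right side is at most $(\gamma+3\eta)^kn\|P\|$. ∎

*Proof of Corollary 3.4.* The matrix is surjective, and $x=0$, $y=0$ gives $Q(0)=0$. Taking $y=0$ and $x\in\ker A$ shows that the kernel is $(S,1-1/C)$-spread. Taking $x=0$ gives $C'\ge d(A)\ge\kappa(A)$. Apply Theorem 3.2 with $\eta=1/(6C)$ and use $2\kappa(A)\ge1+\kappa(A)$. ∎

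For the upper bound we need expanders with bounded row degrees and arbitrary signs. The argument is essentially that of [16].

**Lemma 4.2.** For $\theta\in(0,1)$ there are $c,C_0>0$ with the following property. If $C_0S\ln(\mathrm eN/S)\le M\le N$, there is a bipartite graph between $N$ columns and $M$ rows such that:

- all columns have the same degree $D\ge cM/S$, and all rows have degree at most $3ND/M$;
- every matrix $W$ with entries $\pm1/D$ on the edges and zeros elsewhere satisfies $\|v\|_{(S)}\le6\theta\|v\|_1+\|Wv\|_1$ for all $v$.

*Proof.* Put $b=\lceil2S(2\mathrm e)^{1/\theta}\rceil$ and $D=\lfloor M/(2b)\rfloor$. For suitable constants, $D\ge\max\{cM/S,\,1/\theta,\,\ln(\mathrm eN/S)\}$. Take $D$ groups of $b$ rows, and join every column to an independent uniform row in each group.

Let $\Gamma(T)$ be the set of neighbors of a set $T$ of $t\le2S$ columns. Expose the edges of $T$ one at a time. Each repeats an earlier row with conditional probability at most $t/b$. Hence $|\Gamma(T)|<(1-\theta)Dt$ has probability at most
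$$2^{Dt}(t/b)^{\theta Dt}\le\big(\mathrm e^{-D}t/(2S)\big)^t .$$
Multiplied by $\binom Nt\le(\mathrm eN/t)^t$, this is at most $2^{-t}$. So some graph has $|\Gamma(T)|\ge(1-\theta)D|T|$ whenever $|T|\le2S$.

Split each row into as few rows as possible of degree at most $\lceil2ND/M\rceil\le3ND/M$. This preserves expansion and adds at most $M/2$ rows. Add empty rows to reach exactly $M$.

Now order the columns so that $|v_1|\ge|v_2|\ge\cdots$, and let $T=\{1,\dots,S\}$. Let $c_i$ count the edges at column $i$ whose row lies in $\Gamma(T)$ and is adjacent to an earlier column. The triangle inequality in each row of $\Gamma(T)$ gives
$$\|Wv\|_1\ge\|v\|_{(S)}-\frac2D\sum_ic_i|v_i| .$$
Expansion gives $c_1+\dots+c_t\le\theta Dt$ for $t\le S$. For a set $T'$ of at most $S$ columns outside $T$, expansion of $T\cup T'$ gives $\sum_{i\in T'}c_i\le2\theta DS$. Hence $c_1+\dots+c_t\le3\theta Dt$ for all $t$. Summation by parts yields $\sum_ic_i|v_i|\le3\theta D\|v\|_1$. ∎

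Let $n=\lfloor N/M\rfloor$ and fix disjoint sets $I_1,\dots,I_M$ of $n$ columns each. Define
$$(Uv)_j=\sum_{i\in I_j}v_i,\qquad B=U^T/n .$$
Then $UB=I$ and $\|U\|=\|B\|=1$.

**Lemma 4.3.** For $0<\beta<\gamma'<1/2$ there are $C_1,C_2$ with the following property. If $C_1S\ln(\mathrm eN/S)\le M\le N$, there is $W$ with $\|W\|=1$ and $\|W\|_{2\to2}\le\sqrt{3N/M}$ such that $W+\beta U$ satisfies (1) with $\gamma'$, and $H=WB$ satisfies
$$\|H\|_{2\to2}\le\omega:=\sqrt{C_2S/N}\le\beta/2 .$$

*Proof.* Use Lemma 4.2 with $\theta=(\gamma'-\beta)/6$. For any signs, the norm bounds on $W$ follow from its absolute row and column sums. Inequality (1) follows from $\|Wv\|_1\le\|(W+\beta U)v\|_1+\beta\|v\|_1$.

It remains to choose the signs. The matrix $DnH$ is the signed biadjacency matrix of the multigraph obtained by merging the columns within each $I_j$ and deleting the other columns. Its degrees are at most $3ND/M$. Pair up parallel edges and give the edges in each pair opposite signs. The unpaired edges form a simple bipartite graph.

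By Marcus, Spielman and Srivastava [17], a simple bipartite graph of maximum degree at most $R$ has a signing of spectral norm at most $2\sqrt R$. Since $n\ge N/(2M)$, we obtain
$$\|H\|_{2\to2}\le\frac{2\sqrt{3ND/M}}{Dn}\le\sqrt{\frac{48M}{ND}}\le\sqrt{\frac{48S}{cN}} .$$
Put $C_2=48/c$. As $N/S\ge C_1$, a large $C_1$ ensures $\omega\le\beta/2$. ∎

*Proof of Theorem 3.3.* The hypothesis implies $N/S\ge2C$, so we may assume that $N/S$ is large.

For part 1 choose $\eta$ with $\gamma+3\eta\le\gamma^{1-\varepsilon/2}$. For large $N/S$ we have $\ln m\le(1+\varepsilon/2)\ln(N/S)$. Since $(1-\varepsilon/2)/(1+\varepsilon/2)\ge1-\varepsilon$, Theorem 3.2 gives
$$2\kappa(A)\ge1+\kappa(A)\ge\tfrac12\gamma^{1-(1-\varepsilon)L}.$$

For part 2 let $\beta=\gamma^{1+\varepsilon/3}$, fix $\gamma'\in(\beta,\gamma)$, and take $A=W+\beta U$ from Lemma 4.3. Then $\|A\|\le3/2$ and $AB=\beta I+H$. Put $k=\lceil\ln N/\ln(\omega^{-2})\rceil$. We have $\|H^l\|\le1$ for all $l$, and $\|H^l\|\le\sqrt M\omega^l\le\omega^{l-k}$ for $l\ge k$. The Neumann series therefore converges and gives
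$$\|(\beta I+H)^{-1}\|\le\sum_{l=0}^{k-1}\beta^{-l-1}+\beta^{-k-1}\sum_{j\ge0}2^{-j}\le3\beta^{-k-1}.$$
So $B(\beta I+H)^{-1}$ is a right inverse of $A$, and $d(A)\le3\beta^{-k-1}$. For large $N/S$ we have $k\le1+(1+\varepsilon/3)L$. The claim follows from $(1+\varepsilon/3)^2\le1+\varepsilon$. ∎

### 4.3 Proofs of Subsection 3.3 The Exponent for Proportional Sparsity

Let $X_1,X_2,\dots$ be independent copies of $X$. Call $v_1,\dots,v_n\in\mathbb R^N$ an *$(n,\varepsilon)$-system* if
$$\|a\|_p\le\Big\|\sum_ia_iv_i\Big\|_1\le(1+\varepsilon)\|a\|_p\quad\text{for all }a\in\mathbb R^n.$$

**Lemma 4.4.** If $\Phi_p(\delta)>1/2$, there are $n$ and $\varepsilon>0$, depending only on $p$ and $\delta$, such that no $(S,1/2)$-spread subspace of any $\mathbb R^N$ with $S\ge\delta N$ contains an $(n,\varepsilon)$-system.

*Proof.* Suppose such systems exist for all $n$ and $\varepsilon$. For each system, regard $s=\frac1n\sum_i|v_i|$ as a measure on the coordinates, and put $f_i=v_i/s$ on its support. Let $\nu$ be the symmetrized image of $s$ under $(f_1,\dots,f_n)$. It is an even measure on $\{x:\|x\|_1=n\}$, its mass lies in $[1,1+\varepsilon]$, and
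$$\int|\langle a,x\rangle|\,d\nu(x)=\Big\|\sum_ia_iv_i\Big\|_1 .$$

Let $\bar X=\frac1n\sum_{i\le n}|X_i|$. The law of $(X_i/\bar X)_{i\le n}$ under $\bar X\,d\mathbb P$ is an even measure on the same set, and for it these integrals equal $\|a\|_p$. An even finite measure on a sphere is determined by these integrals (injectivity of the cosine transform [18, Section 3.5]). By compactness, $\nu$ converges weakly to this law as $\varepsilon\to0$ with $n$ fixed. Also $\bar X\to1$ in mean as $n\to\infty$. We can therefore choose a sequence of systems with $n\to\infty$ and $\varepsilon\to0$ along which the law of $(|f_i|,|f_j|)$ under $s$ tends weakly to that of $(|X_1|,|X_2|)$, uniformly in $i\ne j$.

Choose $t,R,\eta>0$ such that
$$\delta':=\mathbb P(|X|>t)<\delta,\qquad \mathbb E\big[\min(|X|,R)\mathbf 1_{|X|>t}\big]-R\eta>\tfrac12 .$$
Let $G=\{j:s(j)\ge\eta/N\}$ and $T_i=G\cap\{|f_i|>t\}$. Since $s(G^c)\le\eta$, eventually every $i$ satisfies
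$$\big\|v_i|_{T_i}\big\|_1\ge\int\min(|f_i|,R)\mathbf 1_{|f_i|>t}\,ds-R\eta>\tfrac12\|v_i\|_1 .$$
The spread property forces $|T_i|>\delta N$ for all $i$.

On the other hand, let $\psi=\frac1n\sum_i\mathbf 1_{|f_i|>t}$. Convergence of the pair laws gives $\int(\psi-\delta')^2\,ds\to0$. The function $g=\mathbf 1_G/(Ns)$ satisfies $0\le g\le1/\eta$ and $\int g\,ds\le1$. Hence
$$\frac1n\sum_i\frac{|T_i|}N=\int g\psi\,ds\le\delta'+o(1),$$
a contradiction. ∎

*Proof of Theorem 3.5.* For part 1 we use a theorem of Pisier [19]: for $p\in(1,2)$, $n$ and $\varepsilon$ there is $C$ such that every normed space containing no $(1+\varepsilon)$-isomorphic copy of $\ell_p^n$ satisfies
$$\mathbb E\Big\|\sum_iX_iv_i\Big\|\le C\Big(\sum_i\|v_i\|^p\Big)^{1/p}$$
for all finite families $(v_i)$. By Lemma 4.4 this applies to $\ker A$ with $C=C(p,\delta)$. By Jensen's inequality the bound also holds with $\xi_i$ in place of $X_i$. Now (3), applied to all $N$ columns, gives $N-M\le CN^{1/p}(1+\kappa(A))$.

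For part 2 we use the Johnson–Schechtman embedding [20] in the form given in [19], and track a second norm. Put $1/q=1-1/p$. Let $Y_j$ be independent and uniform on $\{\pm e_1,\dots,\pm e_M\}$, and let $\Gamma_j$ be the arrival times of an independent Poisson process of rate one. We need three facts from [19]; see also [21, Chapters 1, 5 and 9].

- (a) The series $\sum_j\Gamma_j^{-1/p}Y_j$ has the law of $c_pM^{-1/p}(X_1,\dots,X_M)$.
- (b) The sum $C_p=\sum_j\mathbb E|\Gamma_j^{-1/p}-j^{-1/p}|$ is finite.
- (c) Let $Z_l$ be independent symmetric vectors in a finite-dimensional normed space, with norms at most $a_l$, where $\#\{l:a_l>u\}\le u^{-p}$ for all $u>0$. Then the norm of $\sum_lZ_l$ deviates from its mean by more than $h$ with probability at most $2\exp(-c_p'h^q)$.

Fix $\varepsilon>0$ with $8\varepsilon<1/2-\Phi_p(\delta)$. For a small $\alpha>0$ let $n=\lceil\alpha N\rceil$, $M=N-n$, $S=\lceil\delta N\rceil$ and $b=c_pM^{1/q}$. Let the $n$ columns of $G$ be independent copies of $\sum_jj^{-1/p}Y_j$. With the quantile $t$ that defines $\Phi_p(\delta)$,
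$$\mathbb E\|(X_1,\dots,X_M)\|_{(S)}\le St+M\,\mathbb E(|X|-t)_+=M\Phi_p(\delta)+t(S-\delta M).$$
For small $\alpha$ and large $N$ we have $t(S-\delta M)\le\varepsilon M$ and $(1+C_p)n^{1/q}\le\varepsilon b$.

Let $\|x\|_p=1$, so that $\|x\|_1\le n^{1/q}$. Replacing $j$ by $\Gamma_j$ in each column changes $Gx$ by at most $C_p\|x\|_1$ in expected $\ell_1$-norm. By (a) and stability,
$$\big|\mathbb E\|Gx\|_1-b\big|\le\varepsilon b,\qquad\mathbb E\|Gx\|_{(S)}\le(\Phi_p(\delta)+2\varepsilon)b .$$
Apply (c) to both norms, with bounds $|x_i|j^{-1/p}$ and $h=\varepsilon b$. For small $\alpha$ a union bound covers an $\varepsilon$-net of the unit sphere of $\ell_p^n$ with at most $(3/\varepsilon)^n$ points. The resulting $G$ has $\|G\|_{p\to1}\le(1+2\varepsilon)b/(1-\varepsilon)\le2b$. So on the whole sphere
$$\|Gx\|_1\ge(1-4\varepsilon)b,\qquad\|x\|_1+\|Gx\|_{(S)}\le(\Phi_p(\delta)+6\varepsilon)b .$$
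The kernel of $A=[G,\,-I]$ consists of the vectors $(x,Gx)$. By the choice of $\varepsilon$, $A$ has the NSP of order $S$. Also $d(A)\le1$ and $\|A\|\le2b$ for large $N$, which proves part 2 with $\mu=1-\alpha$.

For the last assertion, note that $\Phi_p(\delta)$ is continuous in $p$. It tends to 1 as $p\downarrow1$, because the first absolute moment of the standard stable law diverges while its quantiles stay bounded. For $p<p'$, a normalized $p$-stable variable can be written as $X=RX'$. Here $X'$ is a normalized $p'$-stable variable, and $R>0$ is independent of $X'$, nonconstant and of mean one. The event defining $\Phi_{p'}(\delta)$ has probability $\delta$ and contributes $\Phi_{p'}(\delta)$ to $\mathbb E|X|$, but it is not a superlevel set of $|X|$. Hence $\Phi_p(\delta)>\Phi_{p'}(\delta)$. ∎

### 4.4 Proofs of Subsection 3.4 Linearly Dependent Measurements

Finite sets now carry the uniform probability measure, and $\operatorname{dist}$ refers to the $L_1$-norm. For $\Lambda\ge1$, a subspace $E\subseteq\mathbb R^\Omega$ is *$\Lambda$-Euclidean* if $\|f\|_{L_2}\le\Lambda\|f\|_{L_1}$ on $E$. If $\Omega\setminus\Omega'$ has measure at most $1/(4\Lambda^2)$, the Cauchy–Schwarz inequality gives
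$$\|f\|_{L_1}\le2\|f\mathbf 1_{\Omega'}\|_{L_1}\quad\text{for }f\in E. \tag{4}$$
By Minkowski's inequality, the tensor product of a $\Lambda$-Euclidean and a $\Lambda'$-Euclidean space is $\Lambda\Lambda'$-Euclidean [12, Proposition 1].

**Lemma 4.5 (Three Factors).** Let $E_i\subseteq\mathbb R^{\Omega_i}$ be $\Lambda$-Euclidean for $i=1,2,3$. Let $V=E_1\otimes E_2\otimes E_3$, and obtain $V_i$ by replacing the factor $E_i$ with $\mathbb R^{\Omega_i}$. Then every $f$ satisfies
$$\operatorname{dist}(f,V)\le69\Lambda^4\max_i\operatorname{dist}(f,V_i).$$

*Proof.* By homogeneity assume that there are $f_i\in V_i$ with $\|f-f_i\|_{L_1}\le1$. Define two functions of $(x_1,x_2)$ by
$$u=\mathbb E_{x_3}|f_2-f_3|,\qquad u'=\mathbb E_{x_3}|f_1-f_3| .$$
Both have mean at most 2. By Markov's inequality, (4) applies to the sets
$$\Omega_1'=\{x_1:\mathbb E_{x_2}u'\le8\Lambda^2\},\qquad\Omega_2'=\{x_2:\mathbb E_{x_1}u\le8\Lambda^2\}.$$

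As a function of $x_1$, the difference $f_2-f_3$ lies in $E_1$. Minkowski's inequality therefore gives $\|u(\cdot,x_2)\|_{L_2}\le\Lambda\,\mathbb E_{x_1}u\le8\Lambda^3$ for $x_2\in\Omega_2'$. In the same way $\|u'(x_1,\cdot)\|_{L_2}\le8\Lambda^3$ for $x_1\in\Omega_1'$. As a function of $x_3$, the difference $f_1-f_2$ lies in $E_3$, so its $L_2$-norm in that variable is at most $\Lambda(u+u')$. With $Q=\Omega_1'\times\Omega_2'\times\Omega_3$ we conclude that
$$\|(f_1-f_2)\mathbf 1_Q\|_{L_2}\le16\Lambda^4 .$$

For each $(x_2,x_3)$ let $h(\cdot,x_2,x_3)\in E_1$ be the least squares fit to $f_1(\cdot,x_2,x_3)$ on $\Omega_1'$. It is unique by (4). The fit is a fixed linear map acting on the first variable only, so $h\in V$. Since $f_2$ is a competitor in each fit, $\|(f_1-h)\mathbf 1_Q\|_{L_2}\le16\Lambda^4$.

Applying (4) to $f_1-h$ in the second variable gives $\|(f_1-h)\mathbf 1_{x_1\in\Omega_1'}\|_{L_1}\le32\Lambda^4$. Applying (4) to $f_2-h$ in the first variable then gives $\|f_2-h\|_{L_1}\le2(2+32\Lambda^4)$. Thus $\|f-h\|_{L_1}\le5+64\Lambda^4\le69\Lambda^4$. ∎

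**Lemma 4.6.** Let $E\subseteq\mathbb R^\Delta$ be $\Lambda$-Euclidean of codimension $r\ge1$. For every $k\ge2$ there is a matrix $F$ with $kr\Delta^{k-1}$ rows such that
$$\ker F=E^{\otimes k},\qquad\|F\|\le k\sqrt\Delta,\qquad d(F)\le(5\Lambda^2)^{5k}\Delta .$$

*Proof.* Let the rows of $O\in\mathbb R^{r\times\Delta}$ be an orthonormal basis of $E^\perp$, and put $\Pi=O^TO$. The norms $\|O\|$, $\|O^T\|$ and $\|I-\Pi\|$ are at most $\sqrt\Delta$. A subscript $i$ indicates action on the $i$th variable. We claim that
$$\operatorname{dist}(f,E^{\otimes k})\le(5\Lambda^2)^{5k}\sqrt\Delta\,\sum_{i=1}^k\|\Pi_if\|_{L_1}. \tag{5}$$
For $k=2$ this follows from $f-(I-\Pi_1)(I-\Pi_2)f=\Pi_1f+(I-\Pi_1)\Pi_2f$.

For $k\ge3$ divide the variables into three groups whose sizes differ by at most one. Each group has at most $k/2$ variables, and any two together have at most $4k/5$. Lemma 4.5 applies with a factor of at most $69\Lambda^{2k}\le(5\Lambda^2)^k$. To bound $\operatorname{dist}(f,V_i)$, fix the variables of group $i$, use the induction hypothesis on the others, and average. This contributes a factor of at most $(5\Lambda^2)^{4k}\sqrt\Delta$ and proves (5).

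Now set $Ff=(O_1f,\dots,O_kf)$. Inequality (5) also holds with unnormalized $\ell_1$-norms, and $\|\Pi_if\|_1\le\sqrt\Delta\|O_if\|_1$. The lemma follows. ∎

For growing $k$, the Euclidean constant $\Lambda^k$ is too large to give the NSP of linear order. We repair this with a truncated version of the Neumann series from the proof of Theorem 3.3.

*Proof of Theorem 3.6.* Put $S=\lfloor\delta N\rfloor$ and
$$k=\Big\lceil\sqrt{\ln N/\ln\ln N}\Big\rceil,\quad\Delta=\big\lfloor((1-\mu/3)N)^{1/k}\big\rfloor,\quad r=\Big\lfloor\frac{\mu\Delta}{2k}\Big\rfloor,\quad m=N-\Delta^k .$$
Since $k/\Delta\to0$, we have $\mu N/3\le m\le\mu N/2$ for large $N$.

By Garnaev and Gluskin [22], $\mathbb R^\Delta$ has a subspace $E$ of codimension $r$ that is $C_3\sqrt{(\Delta/r)\ln(\mathrm e\Delta/r)}$-Euclidean, with $C_3$ absolute. For large $N$ it is therefore $k$-Euclidean. Let $F$ be the matrix of Lemma 4.6. It has $N-m$ columns and at most $\mu N/2$ rows.

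Apply Lemma 4.3 with $m$ rows, $\beta=1/8$ and $\gamma'=1/4$. This is allowed if $C\ge3C_1$. Let $n,U,B,W,H$ be the resulting objects, so that $n\le3/\mu$, and put $A_1=W+\beta U$.

Distinguish one index in each $I_j$. Let $J:\mathbb R^{N-m}\to\ker U$ extend a vector on the other indices by filling in the distinguished entries so that each $I_j$ has sum zero. Then $\|J\|\le2$ and $\|J\|_{2\to2}\le\sqrt n$. Every $v\in\mathbb R^N$ has a unique representation
$$v=Ju+Bs,\qquad\text{where }s=Uv,\quad\|s\|_1\le\|v\|_1,\quad\|u\|_1\le2\|v\|_1 .$$
With $t=\lceil\log_2(48\sqrt n\,k^k)\rceil$ define
$$Y=\sum_{l=0}^{t-1}\beta^{-l-1}(-H)^l\,WJ,\qquad Av=(Fu,\ s+Yu).$$
The matrix $A$ has at most $\mu N$ rows.

We first check that its kernel is spread. If $Av=0$, then $s=-Yu$ and $u\in E^{\otimes k}$, so $\|u\|_2\le k^k\|u\|_1/\sqrt{N-m}$. The truncated series telescopes:
$$A_1v=WJu+(\beta I+H)s=(-H/\beta)^tWJu .$$
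Since $N-m\ge3N/4$, it follows that
$$\|A_1v\|_1\le\sqrt m\;2^{-t}\sqrt{3N/m}\,\sqrt n\,\|u\|_2\le2^{-t}\cdot4\sqrt n\,k^k\|v\|_1\le\tfrac1{12}\|v\|_1 .$$
Inequality (1) for $A_1$ now gives $\|v\|_{(S)}\le(\frac14+\frac1{12})\|v\|_1=\frac13\|v\|_1$.

It remains to bound $\kappa(A)$. For large $N$ we have $\|Y\|\le4\cdot8^t=k^{O(k)}$, and $\|A\|\le2\|F\|+1+2\|Y\|$. Given $(y_1,y_2)\in\operatorname{Ran}A$, choose $u$ with $Fu=y_1$ and $\|u\|_1\le d(F)\|y_1\|_1$. Then $Ju+B(y_2-Yu)$ is a preimage, so
$$d(A)\le1+(2+\|Y\|)\,d(F).$$
By Lemma 4.6, $\ln\kappa(A)=O(k\ln k+\ln\Delta)=O(\sqrt{\ln N\ln\ln N})$. The implied constants are absolute once $N$ is large in terms of $\mu$ and $\delta$. ∎
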